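# A Short Proof of the Error Bound for LASSO under Factor-induced Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factor structure in the variables that generate spillovers places linear constraints on the spillover coefficients. Dong and Yao state an $L_2$ error bound for the LASSO estimator subject to estimated constraints of this kind. This paper gives a short, self-contained proof. One first-order condition handles the constraints, and a product with mean one replaces the Fuk-Nagaev inequality for mixing sequences. The proof uses no factor asymptotics and gives smaller constants. We also identify the corrections that the original statement and proof need, and extend the bound to the ordinary restricted eigenvalue condition.

Keywords: Constrained estimation, LASSO, Strong mixing, Restricted eigenvalue

JEL: C13, C23, C38

## 1 Introduction

Spillover regressions often have more coefficients than observations, so they cannot be estimated without further information. Sparsity is one source of such information, and it leads to the LASSO of Tibshirani (1996). Dong and Yao (n.d.), henceforth DY, add linear constraints estimated from a factor model for the regressors. Their main result, Theorem 2, bounds the $L_2$ error of the resulting estimator.

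Their proof builds on James et al. (2012). It eliminates the constrained coordinates, locates the error in an enlarged restricted set, and solves a quadratic inequality. The noise is controlled by the Fuk-Nagaev inequality of Rio (2000, Theorem 6.2), which rests on a coupling construction; see Merlevède et al. (2011) for the form used and for refinements.

This paper replaces both parts by direct arguments, and the proofs of the error bounds quote no result on LASSO, factor models or mixing sequences. The ingredients are known. The comparison point is the one implicit in DY. We apply to it the first-order argument of Koltchinskii et al. (2011, Theorems 1 and 2), with the cone of Bickel et al. (2009). Zhong and Shen (2026) also treat a misspecified constraint by comparison with a nearby feasible point. For the noise, we combine the blocks of Bernstein (1927), the covariance bound of Ibragimov (1962), and the standard exponential martingale, for which see Fan et al. (2015). This combination needs no coupling and is the main saving.

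The statement in DY has to be read with care. It contains misprints, and its proof uses two tail and mixing conditions in a stronger form than is printed. We adopt these conditions in the form used there. That proof also discards a term by an invalid step. We prove a bound that retains this term, and deduce the bound of DY in their setting of more regressors than observations. Their restricted eigenvalue condition is very strong in that setting, so we also give a version under the ordinary one.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, Section 5 gives examples that mark their limits, and Section 6 concludes. The whole proof of the bound of DY consists of the proof of Theorem 1 in Appendix A and that of Lemma 1 in Appendix B.

## 2 Spillovers and Factor-induced Constraints

The outcome and the $N$ regressors satisfy

$$y_t=\beta'x_t+\epsilon_t,\qquad x_t=Af_t+u_t,\qquad t=1,\cdots,T, \tag{1}$$

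where $f_t$ contains $r\ge1$ latent factors and $A$ is $N\times r$. As in Theorem 2 of DY, there are no additional controls and the penalty weights equal one. We stack the regression as $Y=X\beta+\epsilon$. DY work with $N>T$, and we say explicitly where this is used.

The coefficient of $f_t$ in the reduced form for $y_t$ is $\psi=A'\beta$. Estimates of $A$ and $\psi$ therefore supply $r$ linear equations that $\beta$ satisfies approximately.

## 3 Estimation

### 3.1 The Constrained LASSO

Let $\hat\beta$ be any solution of

$$\min_b\ \|Y-Xb\|_2^2/2+\lambda\|b\|_1\quad\text{s.t.}\quad\hat A'b=\hat\psi. \tag{2}$$

DY follow Lam et al. (2011) and form $\hat A$ from the $r$ leading orthonormal eigenvectors of $\hat H_x=\sum_{k=1}^{k_0}\hat\Sigma_x(k)\hat\Sigma_x(k)'$, where $\hat\Sigma_x(k)$ is the sample autocovariance matrix at lag $k$. They obtain $\hat\psi$ by regressing $y_t$ on $\hat A'x_t$. Our theorems hold for this or any other choice of $(\hat A,\hat\psi)$.

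### 3.2 A Feasible Comparison Point

Let $S$ be the support of $\beta$ and $s=|S|$. As in DY, fix $\mathcal T\subset S$ with $|\mathcal T|=r$ such that the rows of $A$ indexed by $\mathcal T$ form an invertible matrix $A_{\mathcal T}$. Their bound is expressed through

$$\delta_f=(\hat A_{\mathcal T}')^{-1}\hat\psi-(A_{\mathcal T}')^{-1}\psi-\big[(\hat A_{\mathcal T}')^{-1}\hat A_{\mathcal T^c}'-(A_{\mathcal T}')^{-1}A_{\mathcal T^c}'\big]\beta_{\mathcal T^c}.$$

This definition presupposes that $\hat A_{\mathcal T}$ is invertible, and so do we. Since $\psi=A'\beta$, it reduces to $\delta_f=(\hat A_{\mathcal T}')^{-1}(\hat\psi-\hat A'\beta)$. Extend $\delta_f$ by zeros outside $\mathcal T$. Then

$$\beta+\delta_f\ \text{ is feasible in (2) and vanishes outside } S. \tag{3}$$

The proofs use nothing else about the factor model.

## 4 Theoretical Results

We begin with notation. Limits are taken as $T\to\infty$, and "w.p.a.1" means with probability approaching one. The vector $v_I$ keeps the coordinates of $v$ in $I$, and $e_j$ is the $j$-th coordinate vector. Fix constants $\zeta>1$ and $\kappa>0$, and put

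$$c_\pm=1\pm\frac1\zeta,\qquad \ell=\frac{\lambda}{\kappa^2T},\qquad \langle v,w\rangle_X=\frac{(Xv)'Xw}{\kappa^2T},\qquad \|v\|_X=\langle v,v\rangle_X^{1/2}.$$

The two quantities in the bound of DY are then

$$T_{n,1}=c_+\ell\sqrt{2\max\{s-r,r\}},\qquad T_{n,2}=-2c_+\ell\sqrt r\,\|\delta_f\|_2. \tag{4}$$

Note that $T_{n,1}\ge c_+\ell\sqrt s$.

**Assumption 1** *There are positive constants $c,\eta_1,\eta_2,u$ such that, for all $j\le N$ and $t\le T$, the variables $\xi_{jt}=x_{jt}\epsilon_t$ satisfy the following.*

(i) *$E\xi_{jt}=0$ and $E\xi_{jt}^2+2\sum_{t'>t}|E\xi_{jt}\xi_{jt'}|\le u$.*

(ii) *For all $m\ge1$, $|P(G\cap H)-P(G)P(H)|\le\alpha(m):=\exp(-cm^{\eta_1})$ whenever $G\in\sigma(\xi_{ji}:i\le t)$ and $H\in\sigma(\xi_{ji}:i\ge t+m)$.*

(iii) *$P(|\xi_{jt}|>x)\le\exp(1-x^{\eta_2})$ for all $x>0$.*

(iv) *$N\to\infty$ and $\log(NT)=o\{(T/\log N)^{\phi/2}\}$, where $1/\phi=1/\eta_1+1/\eta_2$.*

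Assumption 1 follows from Assumption 2 (iv) and (v) of DY as they are used in Step 2 of the proof there. The printed assumption imposes the tail bound for $j\le r$ and does not mention $\phi$. Step 2, however, applies the tail bound to every $j\le N$ and quotes $\phi>1$ as part of the assumption. Given their condition $\log N=o(T^{1/3})$, our (iv) holds whenever $\phi\ge1$. It holds for every $\phi>0$ if $N$ grows polynomially in $T$.

**Lemma 1** *Under Assumption 1, $\|X'\epsilon\|_\infty\le6\sqrt{uT\log N}$ w.p.a.1.*

The restricted set of DY is

$$\Delta_\zeta=\{v\in\mathbb R^N:\ c_-\|v_{S^c}\|_1\le c_+(\|v_S\|_1+\|\delta_f\|_1)\}. \tag{5}$$

Deleting $\|\delta_f\|_1$ gives the usual cone, which we denote by $\mathcal C_\zeta\subset\Delta_\zeta$.

**Assumption 2** *W.p.a.1, $\|v\|_2\le\|v\|_X$ for all $v\in\Delta_\zeta$.*

This is Assumption 2 (iii) of DY. We write the lower bound on the restricted eigenvalue as $\kappa^2$, following their (A.6), whereas their assumption calls it $\kappa$.

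**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and that $\lambda=K\sqrt{T\log N}$ for a constant $K\ge6\zeta\sqrt u$. Then w.p.a.1*

$$\|\hat\beta-\beta\|_2^2\le T_{n,1}^2+\|\delta_f\|_X^2. \tag{6}$$

*If $N>T$, then w.p.a.1*

$$\|\hat\beta-\beta\|_2\le T_{n,1}+\sqrt{T_{n,1}^2+T_{n,2}}. \tag{7}$$

Inequality (7) is Theorem 2 of DY. Their penalty levels are all covered, because $4\sqrt{2/\log2}>6$. Their Assumption 1 on the factor model, their lower variance bound, and the condition $s=o(T)$ are not needed. Three points relate Theorem 1 to their text.

First, DY print a square on the left of (7), although their proof ends by solving for $\|\hat\beta-\beta\|_2$ itself. We treat the square as a misprint. When the bound tends to zero, that is, when $s\log N=o(T)$, the printed inequality also follows verbatim under either meaning of $\kappa$. Indeed, (7) then gives $\|\hat\beta-\beta\|_2^2=O_p(T_{n,1}^2)=o_p(T_{n,1})$.

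Second, their quadratic inequality produces $|T_{n,2}|$ in place of $T_{n,2}$. We keep the printed sign, which gives the smaller bound.

Third, their proof drops $\|X\delta_f\|_2^2$ on the ground that $\|X_{\mathcal T}\|_2^2/\lambda\to0$, where $X_{\mathcal T}$ consists of the columns in $\mathcal T$. This ratio in fact diverges, since Assumption 2 gives $\|X_{\mathcal T}\|_2^2\ge\kappa^2T$. With the term restored, their (A.6) yields

$$\|\hat\beta-\beta\|_2\le T_{n,1}+\sqrt{T_{n,1}^2+|T_{n,2}|+\|\delta_f\|_X^2}.$$

Inequality (6) improves this repaired bound whether or not $N>T$.

Assumption 2 is stronger than it appears. If $\delta_f\ne0$, then $\Delta_\zeta$ contains a ball around the origin, a feature of such sets noted by Negahban et al. (2012). The assumption then requires $X$ to have full column rank, so for $N>T$ it forces $\delta_f=0$ w.p.a.1. The next result allows $N>T$ and $\delta_f\ne0$ together, and comes from the same first-order inequality.

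**Theorem 2** *Take Assumption 1 and $\lambda$ as in Theorem 1, but require Assumption 2 only on $\mathcal C_\zeta$. Let $\sigma=\min_{j\in S}\|e_j\|_X$. Then w.p.a.1*

$$\|\hat\beta-\beta\|_2\le T_{n,1}+2\|\delta_f\|_X+\frac{\sigma\|\delta_f\|_X^2}{4\ell}. \tag{8}$$

*If $\sigma=O_p(1)$ and $\|\delta_f\|_X=o_p(\sqrt{\log N/T})$, then $\|\hat\beta-\beta\|_2\le\{1+o_p(1)\}T_{n,1}$, and (7) holds w.p.a.1.*

The last two conditions hold if $r$ is fixed, the regressors have uniformly bounded second moments, and $\|\delta_f\|_2=O_p(T^{-1/2})$. This is the rate that DY use in their discussion of strong factors.

## 5 Examples

The following examples show why the qualifications above are present. They play no part in the proofs of the theorems.

### 5.1 Design

Let $\omega_t$, $w_{jt}$, $\varsigma_t$ and $4\epsilon_t$ be independent uniform random signs. Put $g_t=(\omega_t+\omega_{t-1})/\sqrt2$ and $\tau=T^{-1/10}$. In every example $\beta=e_1$, $r=k_0=1$, $f_t=\sqrt Ng_t$ and $A=\mathbf 1/\sqrt N$, where $\mathbf 1$ is the vector of ones. The penalty is as in Theorem 1.

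**Example 1:** $N=\lceil T^{1/3}\rceil$ and $x_{jt}=g_t+\tau w_{1t}+w_{jt}$. The constraint is estimated as in Section 3.1.

**Example 2:** $N=2T$ and $x_t=(g_t+\tau w_{1t})\mathbf 1+w_{1t}e_1$. The constraint is estimated as in Section 3.1.

**Example 3:** $N=1+\lceil\exp(T^{1/5})\rceil$ and $x_t=g_t\mathbf 1+w_{1t}e_1+T^{2/3}\varsigma_te_{J_t}$. The $J_t$ are uniform on $\{2,\cdots,N\}$, independent of each other and of everything else. The constraint is exact, that is, $(\hat A,\hat\psi)=(A,\psi)$.

### 5.2 Results

**Proposition 1** *In each example (7) fails w.p.a.1, even with $|T_{n,2}|$ in place of $T_{n,2}$. Moreover:*

(i) *Example 1 satisfies Assumptions 1 and 2.*

(ii) *Example 2 satisfies Assumption 1, and Assumption 2 on $\mathcal C_\zeta$.*

(iii) *Example 3 satisfies Assumption 1 (i)–(iii), Assumption 2, and $\log N=o(T^{1/3})$. For $j\le r$, its tail bound holds with every $\eta_2$.*

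Example 1 shows that the last term in (6) cannot simply be dropped. Example 2 shows that, under the ordinary restricted eigenvalue condition, (7) needs a restriction on $\delta_f$. Example 3 shows that the tail conditions as printed in DY are insufficient even when the constraint is known.

## 6 Conclusions

The error bound for LASSO under factor-induced constraints rests on two elementary facts. There is a feasible point supported within the support of $\beta$, and the maximal score is at most $6\sqrt{uT\log N}$ w.p.a.1. The estimation of the constraints enters only through $\|X\delta_f\|_2$. Bounding that quantity for a particular factor estimator is a separate problem, which is not addressed here.

## References

Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen 97*, 1–59.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

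Dong, H. and Q. Yao (n.d.). Estimating spillovers under factor-induced constraints. Manuscript.

Fan, X., I. Grama, and Q. Liu (2015). Exponential inequalities for martingales with applications. *Electronic Journal of Probability 20*. arXiv:1311.6273.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications 7*(4), 349–382.

James, G. M., C. Paulson, and P. Rusmevichientong (2012). The constrained lasso. Technical report.

Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics 39*(5), 2302–2329.

Lam, C., Q. Yao, and N. Bathia (2011). Estimation of latent factors for high-dimensional time series. *Biometrika 98*(4), 901–918.

Merlevède, F., M. Peligrad, and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields 151*, 435–474.

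Negahban, S. N., P. Ravikumar, M. J. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science 27*(4), 538–557.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B 58*(1), 267–288.

Zhong, Y. and Y. Shen (2026). Stability of constrained optimization models for structured signal recovery. arXiv:2601.04849.

## Appendix A Proofs of Main Results

Write $\hat\delta=\hat\beta-\beta$ and $h=\hat\delta-\delta_f$. We work on the event where $\|X'\epsilon\|_\infty\le\lambda/\zeta$ and the assumed restricted eigenvalue inequality holds. By Lemma 1, its probability tends to one.

**Proof of Theorem 1:** By (3), the segment from $\hat\beta$ to $\hat\beta-h=\beta+\delta_f$ is feasible. The one-sided derivative of the objective at $\hat\beta$ along this segment is nonnegative. By convexity of the $L_1$ norm, this gives

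$$(X\hat\delta)'Xh\le\epsilon'Xh+\lambda(\|\beta+\delta_f\|_1-\|\hat\beta\|_1).$$

Here $\epsilon'Xh\le\lambda\|h\|_1/\zeta$. The bracket is at most $\|h_S\|_1-\|h_{S^c}\|_1$, because $\beta+\delta_f$ vanishes outside $S$. Hence

$$\langle\hat\delta,h\rangle_X\ \le\ \ell\,(c_+\|h_S\|_1-c_-\|h_{S^c}\|_1)\ \le\ T_{n,1}\|h\|_X. \tag{A.1}$$

To see the second inequality, note that the middle term is negative if $h\notin\mathcal C_\zeta$. If $h\in\mathcal C_\zeta$, it is at most $c_+\ell\sqrt s\|h\|_2\le T_{n,1}\|h\|_X$. Since $\delta_f=\hat\delta-h$, we obtain

$$\|\hat\delta\|_X^2-\|\delta_f\|_X^2=2\langle\hat\delta,h\rangle_X-\|h\|_X^2\le2T_{n,1}\|h\|_X-\|h\|_X^2\le T_{n,1}^2.$$

If $\delta_f=0$, then $\hat\delta=h$, and the first inequality in (A.1) places $\hat\delta$ in $\Delta_\zeta$. If $\delta_f\ne0$, every vector has a positive multiple in $\Delta_\zeta$, so $\|v\|_2\le\|v\|_X$ on all of $\mathbb R^N$. In both cases $\|\hat\delta\|_2\le\|\hat\delta\|_X$, which proves (6).

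When $N>T$, the matrix $X$ has a nonzero null vector, and this excludes the second case. Then $T_{n,2}=0$ and $\|\hat\delta\|_2\le T_{n,1}$, which proves (7). ■

**Proof of Theorem 2:** Inequality (A.1) used Assumption 2 only on $\mathcal C_\zeta$, so it still holds. Put $d=\|\delta_f\|_X$ and $q=\max\{0,\ (c_-/c_+)\|h_{S^c}\|_1-\|h_S\|_1\}$. By the Cauchy-Schwarz inequality,

$$\langle\hat\delta,h\rangle_X\ge\|h\|_X^2-d\|h\|_X\ge-d^2/4.$$

The two upper bounds in (A.1) therefore give $q\le d^2/(4\ell)$ and $\|h\|_X\le T_{n,1}+d$.

Choose $j\in S$ with $\|e_j\|_X=\sigma$. Let $\tilde h=h\pm qe_j$, with the sign that increases $|h_j|$ by $q$. Then $\tilde h\in\mathcal C_\zeta$, so

$$\|h\|_2\le\|\tilde h\|_2\le\|\tilde h\|_X\le T_{n,1}+d+\sigma d^2/(4\ell).$$

Also $\delta_f\in\mathcal C_\zeta$, so $\|\delta_f\|_2\le d$, and (8) follows.

Finally, $\ell\le T_{n,1}$ and $|T_{n,2}|\le2T_{n,1}d$. If $\sigma=O_p(1)$ and $d=o_p(\ell)$, the right side of (8) is $\{1+o_p(1)\}T_{n,1}$, while that of (7) is $\{2+o_p(1)\}T_{n,1}$. ■

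## Appendix B Proof of the Lemma

**Proof of Lemma 1:** Put $\theta=\sqrt{\log N/(uT)}$ and $m=\lceil\theta^{-\phi/\eta_1}\rceil$. Assumption 1 (iv) says that $\log(NT)=o(\theta^{-\phi})$, so $\theta\le1$ for large $T$. Then $m^{\eta_1}\ge\theta^{-\phi}$ and $(m\theta)^{-\eta_2}\ge2^{-\eta_2}\theta^{-\phi}$. By (ii), (iii) and a union bound,

$$NT\alpha(m)\to0,\qquad\text{and}\qquad m\theta\max_{j,t}|\xi_{jt}|\le1\ \text{ w.p.a.1}. \tag{B.1}$$

Fix $j$ and a sign. Cut $\{1,\cdots,T\}$ into consecutive blocks $I_k$ of length $m$, the last possibly shorter. Define

$$B_k=\pm\theta\sum_{t\in I_k}\xi_{jt},\qquad W_k=\exp(\min\{B_k,1\}),\qquad \pi_k=E(W_k\mid W_{k-2},W_{k-4},\cdots),$$

with no conditioning for $k=1,2$. We have $W_k\le1+B_k+B_k^2$, and (i) gives $EB_k=0$ and $EB_k^2\le\theta^2u|I_k|$. Hence $\sum_k(EW_k-1)\le\log N$.

Let $L_1$ and $L_2$ be the products of $W_k/\pi_k$ over odd and even $k$, respectively. Successive conditioning gives $EL_1=EL_2=1$. Put $R=\sum_k(\pi_k-EW_k)_+$. Since $\log\pi_k\le\pi_k-1$,

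$$\sum_k\log W_k\le\log L_1+\log L_2+\log N+R. \tag{B.2}$$

The event $G_k=\{\pi_k>EW_k\}$ depends only on observations at least $m$ periods before $I_k$. Since $0<W_k<3$, (ii) gives

$$E(\pi_k-EW_k)_+=\operatorname{cov}(1_{G_k},W_k)=\int_0^3\operatorname{cov}(1_{G_k},1_{\{W_k>w\}})\,dw\le3\alpha(m).$$

Thus $ER\le3T\alpha(m)$. By Markov's inequality, the bounds $L_1\le N^2$, $L_2\le N^2$ and $R\le\log N$ hold for all $2N$ choices of $j$ and sign, except with probability at most

$$2N\{2N^{-2}+3T\alpha(m)/\log N\}\to0.$$

On the event in (B.1), $\log W_k=B_k$ for every block. So (B.2) gives $\theta\|X'\epsilon\|_\infty\le6\log N$ w.p.a.1, as claimed. ■

## Appendix C Verification of the Examples

**Proof of Proposition 1:** In every example the data are 1-dependent, and the $\xi_{jt}$ are centered and serially uncorrelated with bounded variance. So Assumption 1 (i) and (ii) hold, with any $\eta_1$. In Examples 1 and 2 we have $|\xi_{jt}|\le1$, so (iii) and (iv) hold with $\eta_1=\eta_2=2$. On $\mathcal C_\zeta$ we shall use

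$$\|v\|_2\le\|v\|_1\le2|v_1|/c_-. \tag{C.1}$$

Write $g=(g_1,\cdots,g_T)'$, $w=(w_{11},\cdots,w_{1T})'$ and $\mu=\sqrt{\log T/T}$.

*Step 1: The constraint in Examples 1 and 2.* Split time into residue classes modulo 3, and apply Hoeffding's inequality and a union bound. This shows that all sample means and second moments, at lags 0 and 1, are uniformly within $O_p(\mu)$ of their population values. Hence the entries of $\hat\Sigma_x(1)$ are $1/2+O_p(\mu)$, and those of $\hat H_x$ are $(N/4)\{1+O_p(\mu)\}$.

By the Perron-Frobenius theorem, $\hat A$ may be taken positive w.p.a.1. The eigenvector equation then shows that $a=\hat A/\hat A_1$ has entries $1+O_p(\mu)$ uniformly. With $\tilde x_t=\mathbf 1'x_t/N$,

$$\frac{\hat\psi}{\hat A_1}=\frac{\|a\|_2^2\,a'X'Y}{\|Xa\|_2^2}=\frac{E\tilde x_ty_t}{E\tilde x_t^2}+O_p(\mu)=\frac{1+\tau+\tau^2}{1+\tau^2}+O_p(\mu+N^{-1}).$$

An intercept in the regression does not change this expansion. Therefore

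$$a'\hat\delta=(\delta_f)_1=\hat\psi/\hat A_1-1=\tau\{1+o_p(1)\}. \tag{C.2}$$

The right side of (7), with $|T_{n,2}|$, is thus $O_p(\sqrt{\mu\tau})=O_p(T^{-3/10}\log^{1/4}T)$.

*Step 2: Example 1.* For every $v$,

$$E(x_t'v)^2=(\mathbf 1'v)^2+\|v+\tau(\mathbf 1'v)e_1\|_2^2\ge\|v\|_2^2/2.$$

The matrix $X'X/T$ is within $O_p(N\mu)=o_p(1)$ of its mean in spectral norm, so Assumption 2 holds. By (C.2),

$$\|\hat\delta\|_2\ge|a'\hat\delta|/\|a\|_2=T^{-4/15}\{1+o_p(1)\},$$

which exceeds the bound in Step 1.

*Step 3: Example 2.* Here $Xv=(\mathbf 1'v)g+(v_1+\tau\mathbf 1'v)w$, and the Gram matrix of $(g,w)/\sqrt T$ is $I_2+O_p(\mu)$. So $\|Xv\|_2^2/T\ge v_1^2/3$ for all $v$ w.p.a.1, and (C.1) gives Assumption 2 on $\mathcal C_\zeta$.

By symmetry $a_2=\cdots=a_N$. With $z=\mathbf 1'\hat\delta$, (C.2) becomes $z=\tau\{1+o_p(1)\}+O_p(\mu)\hat\delta_1$. The direction $v=e_1-e_2/a_2$ preserves the constraint, so optimality gives $|(Xv)'(X\hat\delta-\epsilon)|\le\lambda\|v\|_1$. Since $Xv=w+O_p(\mu)$ entrywise,

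$$\hat\delta_1+\tau z=O_p(\mu)(1+|z|+|\hat\delta_1|).$$

As $\mu=o(\tau^2)$, the two relations give $\hat\delta_1=-T^{-1/5}\{1+o_p(1)\}$. Hence $\|\hat\delta\|_2$ again exceeds the bound in Step 1.

*Step 4: Example 3.* We always have $|\xi_{1t}|\le1$. For $j\ge2$, $|\xi_{jt}|\le T^{2/3}$ and $P(|\xi_{jt}|>1)\le\exp(-T^{1/5})$. So Assumption 1 (iii) holds with $\eta_2=1/4$.

The $J_t$ are distinct w.p.a.1, and we work on that event. Uniformly in $v$,

$$\|Xv\|_2/\sqrt T\ge|w'Xv|/T\ge|v_1|-o_p(1)\|v\|_1.$$

Since $\delta_f=0$, (C.1) gives Assumption 2. The right side of (7) is $O(T^{-2/5})$.

If $\mathbf 1'v=0$, then $(Xv)_t=v_1w_{1t}+T^{2/3}\varsigma_tv_{J_t}$, and hence $\|Xv\|_2\le2T^{2/3}\|v\|_2$. Take $v_{J_t}=T^{-2/3}\varsigma_t\epsilon_t$, use one further coordinate $j\ge2$ to make $\mathbf 1'v=0$, and set the others to zero. Then $\beta+v$ is feasible and $Xv=\epsilon$. Its objective value is at most $\lambda(1+T^{1/3})=o(T)$.

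It follows that $\|X\hat\delta-\epsilon\|_2=o(\sqrt T)$, while $\|\epsilon\|_2=\sqrt T/4$. Since $\mathbf 1'\hat\delta=0$, we conclude that $\|\hat\delta\|_2\ge T^{-1/6}/10$ for large $T$, so (7) fails. ■
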